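# Random Features Are Universal for Two-Sample Testing with Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Chwialkowski, Ramdas, Sejdinovic and Gretton showed that averaging a few random features gives a consistent two-sample test with constant memory. We prove that this design is universal. Take any test that reads $n$ pairs of observations in $p$ passes with $M$ bits of memory, and put $S=pM+\lceil\log_2 n\rceil$. For any reference measure there is a distribution over features such that $J\le S$ independent draws detect every sufficiently weak perturbation that the test detects, from $O(nS\log^2 n/\sqrt J)$ observations. The set of alternatives is otherwise arbitrary. The factor $S/\sqrt J$ is optimal up to logarithms. At equal memory, learning the features from the data can therefore save a factor of about $\sqrt S$ in sample size, and no more. We deduce a formula, sharp up to logarithms, for the minimax separation rate of constant-memory testing over every bounded star-shaped class of density differences and in every norm. One random feature attains this rate. For the Barron class in dimension $d$ the rate is $n^{-1/(d+2)}$, although unrestricted tests achieve $n^{-1/4}$, both up to logarithms.

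## 1 Introduction

A two-sample test decides whether two sets of observations have the same distribution. The usual estimate of the Maximum Mean Discrepancy (MMD) [17] compares all pairs of observations, so the whole sample must be kept. Chwialkowski et al. [7] proposed a much cheaper design: draw $J$ functions at random, average them over each sample, and compare the averages. With analytic features, a single draw almost surely separates any two given distributions. Their experiments suggested that little power is lost in this way.

Later work has tried to gain power by learning the features from the data [18, 22], or by letting the number of random features grow with the sample size [6, 24]. Such results concern particular tests. They leave open how much the design itself gives up. An algorithm with the same memory could store observations, train a model, or read the data several times. Could it detect differences that are invisible to features drawn in advance?

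In Section 2 we show that every test with little memory has a kernel associated with it. If memory times passes is about $S$, the kernel has operator norm at most one and trace at most $S$. Every weak alternative that the test detects from $n$ observations has squared MMD at least of order $1/(n\log^2 n)$ in this kernel.

In Section 3 we draw $J$ features from that kernel. The resulting test detects the same alternatives with about $S/\sqrt J$ times as many observations, and we construct problems on which this factor is necessary. For constant memory, meaning $O(\log n)$ bits, the factor is polylogarithmic. Finding the minimax rate of constant-memory testing then reduces to choosing a kernel. In Section 4 we compute the rate for two classes on which learned features would seem most useful.

The closest results in spirit are those of Li, Nguyen and Woodruff [21], who convert turnstile streaming algorithms into linear sketches, and of Andoni, Krauthgamer and Razenshteyn [2], who convert sketches for norms into embeddings. Both need correctness on worst-case inputs, which a statistical test does not provide. For independent observations, memory tradeoffs have been obtained for particular problems [5, 8, 9, 11, 20]. Bounded memory has also been related to statistical queries, with polynomial losses [13, 16, 28].

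The closest results in technique are the branching program lower bounds that follow Raz [26]. These include [14, 15, 29], the multi-pass bound of [23], and the one-pass testing framework of Pensia et al. [25]. We take from this line of work the idea of truncating the likelihood ratio of a memory state. In the general frameworks [15, 25] the truncation level is at least a power of $n$. Deriving a covariance bound from them then loses a power of $n$, which is too much to identify a nonparametric rate. We truncate on every dyadic block of the stream, at level $1+1/\log n$. This loses only logarithms, and it handles several passes at no extra cost in the argument.

## 2 Streaming tests and kernel distances

In this section we associate a kernel with an arbitrary streaming test. The data are independent pairs $(X_t,Y_t)\sim P\otimes Q$, $t=1,\dots,n$, where $P$ and $Q$ are probability measures on a space $E$. The letters $c,C$ denote positive absolute constants. All proofs are in the Appendix.

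**Definition 1 (Streaming test).** A streaming test with $p$ passes and $M$ bits reads the pairs in order, $p$ times. It keeps a state in $\{0,1\}^M$. Each update is an arbitrary measurable function of the state, the current pair, the position and the pass. The final state determines the decision. All these rules may depend on a random seed that is independent of the data. We write
$$L=\lceil\log_2 n\rceil,\qquad S=pM+L,$$
and call $S$ the *budget* of the test.

The seed and the program are not charged to memory, and there is no limit on computation. The definition covers, for instance, a classifier trained for several epochs in a fixed order, provided its parameters and optimizer state fit in $M$ bits.

**Alternatives and kernels.** Fix any probability measure $\nu$ on $E$. Inner products and $\|\cdot\|_2$ refer to $L^2(\nu)$. A *perturbation* is a function $h$ with $\int h\,d\nu=0$ and $\|h\|_\infty\le1$. Put $\nu_h=(1+h)\nu$. For a fixed $b\ge2$, let $\mathcal A(h)$ be the set of pairs $(P,Q)$ that have $\nu$-densities at most $b$ and satisfy $Q-P=h\nu$. This set contains $(\nu,\nu_h)$.

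**Definition 2 (Detection).** The advantage of a test at $h$ is
$$\operatorname{adv}(h)=\big|\mathbb P_{\nu,\nu_h}(\text{reject})-\mathbb P_{\nu,\nu}(\text{reject})\big|.$$
The test *detects* $h$ if $\operatorname{adv}(h)\ge1/2$.

Let $\mathcal K_r$ be the set of self-adjoint operators $K$ on $L^2(\nu)$ with $0\preceq K\preceq I$ and $\operatorname{tr}K\le r$. If $K$ has eigenpairs $(\lambda_l,\varphi_l)$, its kernel is $K(x,y)=\sum_l\lambda_l\varphi_l(x)\varphi_l(y)$. For $(P,Q)\in\mathcal A(h)$,
$$\mathrm{MMD}_K^2(P,Q)=\langle h,Kh\rangle .$$

**The power of a streaming test.** Our first proposition bounds the average advantage under a prior using only the amplitude and second moments of that prior.

**Proposition 1.** *Let $\pi$ be a finitely supported prior on perturbations with $\|h\|_\infty\le\varepsilon$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbb E_\pi[h\otimes h]$. Every streaming test on $n\ge2$ pairs with budget $S$ satisfies*
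$$\mathbb E_\pi\operatorname{adv}(h)\le CL\big(\sqrt{nS\sigma_1}+\varepsilon S\big)+\frac Cn \tag{1}$$
*and*
$$\mathbb E_\pi\operatorname{adv}(h)\le CL\sqrt{n(\sigma_1+\dots+\sigma_S)}+C\sqrt{\varepsilon LS^{3/2}}+\frac Cn. \tag{2}$$

The quantity $n(\sigma_1+\dots+\sigma_S)$ is the average signal-to-noise ratio captured by the best $S$ orthonormal features. Those features depend on the prior. Duality gives one kernel that works for all alternatives at once.

**Theorem 1.** *There are absolute constants $c_0,c_1,n_0>0$ with the following property. For every $\nu$ and every streaming test on $n\ge n_0$ pairs with budget $S$, there is $K\in\mathcal K_S$ such that*
$$\langle h,Kh\rangle\ge\frac{c_1}{nL^2}$$
*for every detected perturbation $h$ that satisfies*
$$\|h\|_\infty\le\frac{c_0}{LS^{3/2}}. \tag{3}$$

We call a perturbation *weak* if it satisfies (3). When $S$ is polylogarithmic in $n$, this asks only for a polylogarithmically small amplitude.

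Some such condition is necessary. Let $\nu$ be uniform on $\{\pm1\}^d$, and let $h$ be $\varepsilon$ times any nonconstant character. A test that stores $n\asymp d/\varepsilon^2$ observations detects all these perturbations, by Hoeffding's inequality and a union bound. Yet for each $K\in\mathcal K_S$ one of them has $\langle h,Kh\rangle\le S\varepsilon^2/(2^d-1)$. Taking $d=\lceil10\log_2(1/\varepsilon)\rceil$ shows that the conclusion fails at amplitudes of order $L/\sqrt S$. We do not know the best exponent of $S$ in (3).

## 3 Hypothesis tests based on random features

In this section we turn the kernel of Theorem 1 into a test, show that its sample size is optimal, and derive the minimax rate for constant memory.

**A test with $J$ features.** Let $f_1,\dots,f_J$ be real functions on $E$. As in [7], form the vectors of differences
$$Z_i=\big(f_1(Y_i)-f_1(X_i),\dots,f_J(Y_i)-f_J(X_i)\big)\in\mathbb R^J .$$
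We combine them with the cross statistic of Kim and Ramdas [19].

**Test 1 (Random features).** Given $2m$ pairs, compute $W=\sum_{i\le m}Z_i$ and $U_i=W^\top Z_i$ for $m<i\le2m$. Reject if $(\sum_iU_i)^2>8\sum_iU_i^2$.

The test makes one pass and keeps $J+2$ running sums. For $J=1$ and $W\ne0$, the ratio $(\sum U_i)^2/\sum U_i^2$ is the Hotelling statistic of [7] computed on the second half of the data.

Given $K\in\mathcal K_r$, we take the features to be independent copies of the Gaussian function
$$f=r^{-1/2}\sum_l\sqrt{\lambda_l}\,\zeta_l\varphi_l,\qquad \zeta_l\ \text{i.i.d. }N(0,1), \tag{4}$$
set to zero wherever the series diverges.

**Proposition 2.** *For any features and any $P=Q$, Test 1 rejects with probability at most $0.05$. Let $K\in\mathcal K_r$ and $1\le J\le r$. With the features (4), the power is at least $0.9$ on $\mathcal A(h)$ whenever*
$$m\langle h,Kh\rangle\ge Cb\,r/\sqrt J. \tag{5}$$
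*The features can be modified in either of the following ways without losing this guarantee.*

1. *They take values described by $O(\log(2mr))$ bits, so that the test uses $O(J\log(2mr))$ bits of memory.*
2. *If $E=\mathbb R^d$, they are analytic functions in the RKHS of a Gaussian kernel, and $\int f_j\,d(P-Q)\ne0$ almost surely for each pair $P\neq Q$. The test is then consistent against every fixed alternative.*

In the second case, the distance between feature means is a random metric in the sense of [7]. Each feature mean is a random linear functional of the analytic mean embedding, where [7] uses evaluation at one location. Combining Theorem 1 with Proposition 2 for $r=S$ gives our main result.

**Theorem 2 (Universality).** *Fix $\nu$ and any streaming test on $n\ge n_0$ pairs with budget $S$. There is a distribution over features such that, for every $1\le J\le S$ and*
$$m\ge Cb\,L^2\,\frac{S}{\sqrt J}\,n,$$
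*Test 1 with $J$ independent features has level $0.05$ for all $P=Q$. Its power is at least $0.9$ on $\mathcal A(h)$ for every weak perturbation $h$ that the streaming test detects.*

We may assume $S\le n$, since otherwise no weak perturbation can be detected. For fixed $b$, the choice $J=\lceil S/L\rceil$ then gives a one-pass test with $O(S)$ bits and $O(n\sqrt S\,L^{5/2})$ observations.

The feature distribution depends on $\nu$ and on the streaming test, but not on the pair $(P,Q)$. Its existence comes from duality. We make no general claim about the cost of finding or evaluating the features.

**Other tests.** One might hope to reduce the factor $S/\sqrt J$ with a better statistic, or with many more than $S$ features. Call a test a *$B$-bit feature test* if its seed selects a map $\Phi:E\times E\to\{0,1\}^B$, and its decision is any function of the seed and of $\Phi(X_1,Y_1),\dots,\Phi(X_m,Y_m)$. No memory limit is imposed on the decision. Every statistic built from $J$ features that are drawn in advance and have $O(L)$ bits of precision is of this form, with $B=O(JL)$.

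**Theorem 3 (Optimality).** *For every $a\ge1$ there is $c_a>0$ such that the following holds for infinitely many $n$. There are a measure $\nu$, a one-pass test on $n$ pairs with level $0.05$ and budget $S\ge\exp(c_a\sqrt L)$, and a set $\mathcal H$ of weak perturbations, such that the test has power at least $0.9$ at $(\nu,\nu_h)$ for all $h\in\mathcal H$. Every $B$-bit feature test with $1\le B\le S^a$ that achieves this level and power needs*
$$m\ge\frac{c_a}{L^2}\,\frac{S}{\sqrt{\min(B,S)}}\,n$$
*pairs.*

Here $S$ exceeds every fixed power of $L$, so the logarithmic factors are of lower order. The streaming test in Theorem 3 learns a feature on half of the data and averages it on the other half, as the tests in [18, 22] do. Theorems 2 and 3 thus give the largest possible benefit of learning the features against weak alternatives. At equal memory it is a factor $\sqrt S$, up to logarithms.

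**Minimax rates.** Let $\mathcal F$ be a nonempty set of perturbations that is star-shaped, so that $th\in\mathcal F$ for $h\in\mathcal F$ and $0\le t\le1$. Let $\|\cdot\|$ be any norm on its span, for example an $L^2$, total variation or Wasserstein norm.

Define $\rho^*(n,M,p)$ as the infimum of those $\rho$ for which some streaming test has level $0.05$ for all $P=Q$ and power at least $0.9$ on $\mathcal A(h)$ for all $h\in\mathcal F$ with $\|h\|\ge\rho$. Define also
$$\omega(n)=\inf_{K\in\mathcal K_1}\ \sup\big\{\|h\|:\ h\in\mathcal F,\ \langle h,Kh\rangle\le1/n\big\}. \tag{6}$$
This is the modulus of continuity of the norm with respect to the best MMD of trace at most one.

**Theorem 4.** *For every such $\mathcal F$ and $\|\cdot\|$, and all $n\ge n_0$, $p\ge1$ and $M\ge CL$,*
$$\frac{c}{LS}\,\omega(n)\le\rho^*(n,M,p)\le C\sqrt b\;\omega(n).$$
*The upper bound is attained by Test 1 with one feature.*

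Theorem 4 does not require the weakness condition (3). It gives the rate up to logarithms whenever $pM$ is polylogarithmic, and it gives the exponent of the rate whenever $pM=n^{o(1)}$.

## 4 Examples

In this section $\nu$ is uniform on the torus $\mathbb T^d$, the norm is $\|\cdot\|_2$, and constants may depend on the class. We use two elementary bounds on (6).

Suppose that $\mathcal F$ contains $N$ orthogonal functions of norm $\alpha$. For each $K\in\mathcal K_1$, one of them has $\langle h,Kh\rangle\le\alpha^2/N$. Scaling it down if necessary gives
$$\omega(n)\ge\min\big(\alpha,\sqrt{N/n}\big). \tag{7}$$
Suppose instead that all of $\mathcal F$ lies within distance $\alpha$ of an $N$-dimensional subspace. Taking $K$ to be the projection onto that subspace divided by $N$ gives
$$\omega(n)^2\le\alpha^2+N/n. \tag{8}$$

**Example 1: differences of Barron type.** Let $\mathcal F$ consist of the real mean-zero functions with $\sum_{z\in\mathbb Z^d}|z|\,|\hat h(z)|\le1$. This is the periodic version of the class that two-layer networks approximate at a dimension-free rate [4].

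For $R\ge1$, the class contains the order of $R^d$ orthogonal functions $R^{-1}\cos(2\pi z^\top x)$ with $0<|z|\le R$. Each of its elements lies within $1/R$ of the span of the frequencies $|z|\le R$. Taking $R=n^{1/(d+2)}$ in (7) and (8) gives
$$\omega(n)\asymp n^{-1/(d+2)}.$$

Without a memory limit, the rate is at most of order $(\log n/n)^{1/4}$. Indeed, $\|h\|_2^2\le\max_z|\hat h(z)|$ on $\mathcal F$, and coefficients with $|z|>n$ are smaller than $1/n$. It therefore suffices to compare the empirical Fourier coefficients of the two samples at all $|z|\le n$, using Hoeffding's inequality and a union bound.

Thus every streaming test with budget $n^{o(1)}$ suffers a curse of dimensionality that unrestricted tests avoid. This includes tests that train a network or optimize a frequency.

**Example 2: spatially localized differences.** Let $1<\gamma\le2$ and let $s>d/\gamma$ be an integer. Let $\mathcal F$ be the mean-zero part of a ball in the Sobolev space $W^{s,\gamma}$, with radius small enough that $\|h\|_\infty\le1$. Put $s'=s-d/\gamma+d/2$.

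The class contains the order of $R^d$ disjoint smooth mean-zero bumps of width $1/R$ and height of order $R^{-s+d/\gamma}$. Each has $L^2$ norm of order $R^{-s'}$. By the Sobolev embedding $W^{s,\gamma}\subset H^{s'}$, the frequencies $|z|\le R$ approximate $\mathcal F$ to the same order. Hence
$$\omega(n)\asymp n^{-s'/(2s'+d)}.$$

For $d=1$ this is the best rate of *linear* density estimators, while nonlinear estimators attain $n^{-s/(2s+1)}$ up to logarithms [10]. So for $\gamma<2$, testing with constant memory is harder than estimating the difference with unlimited memory.

In both examples, one random trigonometric polynomial attains the constant-memory rate.

## Appendix: Proofs

### Proof of Proposition 1, inequality (1)

By conditioning on the seed, we may assume that the test is deterministic. By appending observations that it ignores, we may assume $n=2^L$. Put $\eta=1/L$. We may also assume
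$$4e\varepsilon S\le\eta/2, \tag{9}$$
since otherwise (1) is trivial. Expectations over the data are taken under the null $P=Q=\nu$.

**Cells.** A *block* is a dyadic interval $I\subset\{1,\dots,n\}$. Let $g=(g_1,\dots,g_p)$ be a vector of states. For each $i$, run the updates of pass $i$ across $I$, starting from $g_i$. This produces a new vector of states. The *cell* $R_I(g,g')$ is the set of values of the data in $I$ for which the new vector is $g'$.

For fixed $g$, these cells partition the possible data in $I$. We discard cells of null probability zero, which also have probability zero under every alternative. If $I$ has halves $I_1$ and $I_2$, then $R_I(g,g')$ is the disjoint union
$$R_I(g,g')=\bigcup_{g''}R_{I_1}(g,g'')\times R_{I_2}(g'',g'). \tag{10}$$
Given the cell and the middle vector $g''$, the two halves are therefore independent, each conditioned on its own cell.

In the actual run, let $\Gamma_t$ list the states after position $t$ in the $p$ passes, and let $\Gamma_0$ list the states at the start of the passes. We need two facts.

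First, the event $\{\Gamma_0=g,\Gamma_n=g'\}$ is either empty or equal to $R_{[n]}(g,g')$. It is empty unless $g_1$ is the initial state and $g_{i+1}=g'_i$ for all $i<p$. When these conditions hold, equality follows by induction on the passes.

Second, call a cell *small* if its probability is less than $2^{-2S}$. For $I=(t_0,t_1]$, the event $\{\Gamma_{t_0}=g,\Gamma_{t_1}=g'\}$ implies that the data in $I$ lie in $R_I(g,g')$. There are $2^{2pM}$ pairs $(g,g')$, so
$$\mathbb P\big(R_I(\Gamma_{t_0},\Gamma_{t_1})\text{ is small}\big)\le2^{2pM-2S}=n^{-2}. \tag{11}$$

**Truncated likelihood ratios.** The likelihood ratio of a cell is
$$\Lambda_I(g,g',h)=\mathbb E\Big[\prod_{t\in I}(1+h(Y_t))\,\Big|\,R_I(g,g')\Big].$$
For a block of length one, set $\ell_I=\Lambda_I$. This is at most $1+\eta$ by (9). For a longer block, set
$$\tilde\ell_I(g,g',h)=\mathbb E\big[\ell_{I_1}(g,g'',h)\,\ell_{I_2}(g'',g',h)\,\big|\,R_I(g,g')\big],$$
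$$\ell_I=\min(\tilde\ell_I,1+\eta),\qquad v_I=\tilde\ell_I-\ell_I,$$
where $g''$ is the random middle vector. By (10), $\Lambda_I$ obeys the same recursion without truncation. Hence
$$0\le\ell_I\le\min(\Lambda_I,1+\eta).$$

We first express $\ell_I$ through a martingale and the accumulated truncation losses.

**Lemma 1.** *Fix $I$ and $g$. There are functions $N_I(h)$ and $V_I(h)$ of the data in $I$ such that, for every $g'$,*
$$\ell_I(g,g',h)-1=\mathbb E\big[N_I(h)-V_I(h)\,\big|\,R_I(g,g')\big]. \tag{12}$$
*They satisfy*
$$N_I(h)=\sum_{t\in I}w_t(h)\,h(Y_t),\qquad 0\le V_I(h)\le e\sum_{I'\subseteq I,\ |I'|>1}v_{I'}.$$
*Here $w_t(h)\in[0,e]$ depends only on $g$, $h$ and the data in $I$ before position $t$. Each $v_{I'}$ is evaluated at the state vectors that the run started from $g$ has at the ends of the block $I'$.*

*Moreover, if $\bar N_I(g,g',h)=\mathbb E[N_I(h)\mid R_I(g,g')]$, then for $|I|>1$,*
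$$v_I\le2\eta\,\mathbf 1\{\bar N_I>\eta\}. \tag{13}$$

*Proof.* For $I=\{t\}$, take $N_I=h(Y_t)$ and $V_I=0$. For a longer block, define
$$N_I=N_{I_1}+\ell_{I_1}N_{I_2},\qquad V_I=V_{I_1}+\ell_{I_1}V_{I_2}+v_I,$$
where the quantities on $I_2$ start from the middle vector $g''$.

Write $\ell_{I_1}\ell_{I_2}-1=(\ell_{I_1}-1)+\ell_{I_1}(\ell_{I_2}-1)$. Condition on $g''$, and apply (10) and the inductive hypothesis. This gives
$$\tilde\ell_I-1=\mathbb E\big[N_I-V_{I_1}-\ell_{I_1}V_{I_2}\,\big|\,R_I(g,g')\big].$$
Subtracting $v_I$ proves (12). The same identity shows that $\tilde\ell_I-1\le\bar N_I$. Since $\tilde\ell_I\le(1+\eta)^2$, we obtain (13).

When the recursions are unrolled, each coefficient is a product of at most $L$ factors $\ell$. These belong to blocks that lie to the left of the term they multiply. Each coefficient therefore depends only on earlier data and is at most $(1+\eta)^L\le e$. ∎

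Next we bound the average of $\bar N_I$ over any set of alternatives.

**Lemma 2.** *If $R_I(g,g')$ is not small, then every set $A$ with $\pi(A)>0$ satisfies*
$$\big|\mathbb E_\pi[\bar N_I(g,g',h)\mid h\in A]\big|\le2e\sqrt{\frac{2S\sigma_1|I|}{\pi(A)}}+4e\varepsilon S. \tag{14}$$

*Proof.* Fix $g$ and $A$, and let $N=\mathbb E_\pi[N_I(h)\mid A]$. Since each $h$ has mean zero, $N$ is a sum of $|I|$ martingale differences. Each is bounded by $e\varepsilon$.

By the definition of $\sigma_1$, every real function $u$ on the support of $\pi$ satisfies
$$\|\mathbb E_\pi[u(h)h]\|_2^2\le\sigma_1\mathbb E_\pi[u(h)^2].$$
Taking $u=w_t\mathbf 1_A/\pi(A)$ bounds each conditional variance by $e^2\sigma_1/\pi(A)$.

Put $\tau=e^2\sigma_1|I|/\pi(A)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm\lambda N}\le e^{\lambda^2\tau}$ for $0<\lambda\le1/(e\varepsilon)$. The cell $R=R_I(g,g')$ has probability at least $e^{-2S}$, so Jensen's inequality gives
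$$\lambda\,\big|\mathbb E[N\mid R]\big|\le2S+\lambda^2\tau.$$
Choosing $\lambda=\min\big(\sqrt{2S/\tau},\,1/(e\varepsilon)\big)$ proves (14). ∎

Inequality (14) is a deterministic statement about each cell and each set. We may therefore choose $A$ as a function of the cell.

Take $A=\{h:\bar N_I>\eta\}$. Then (9) and (14) give $\pi(A)\le32e^2S\sigma_1|I|/\eta^2$. By (13), every cell that is not small satisfies $\mathbb E_\pi v_I\le CLS\sigma_1|I|$. On small cells we use $v_I\le2$.

There are fewer than $n$ blocks of length greater than one, and their lengths add up to $nL$. By (11), the losses along the actual run satisfy
$$\mathbb E\,\mathbb E_\pi\sum_Iv_I\le CL^2nS\sigma_1+2/n. \tag{15}$$

The decision is a function of $(\Gamma_0,\Gamma_n)$. By the first fact about cells, the likelihood ratio of this pair is $\Lambda_{[n]}(\Gamma_0,\Gamma_n,h)$. Also, on the event $\{\Gamma_0=g,\Gamma_n=g'\}$, the run started from $g$ is the actual run. Bounding the advantage by total variation and using (12), we get
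$$\operatorname{adv}(h)\le\mathbb E(1-\Lambda_{[n]})_+\le\mathbb E(1-\ell_{[n]})_+\le\mathbb E(-\bar N_{[n]})_++e\,\mathbb E\sum_Iv_I .$$

On a cell that is not small, apply (14) to $A=\{h:\bar N_{[n]}<0\}$ and multiply by $\pi(A)$. This yields
$$\mathbb E_\pi(-\bar N_{[n]})_+\le C\sqrt{nS\sigma_1}+C\varepsilon S.$$
Small cells contribute at most $e/n$, by (11) and $|N_{[n]}|\le en$. Together with (15),
$$\mathbb E_\pi\operatorname{adv}(h)\le C\big(L^2nS\sigma_1+\sqrt{nS\sigma_1}+\varepsilon S+1/n\big).$$
If $L^2nS\sigma_1\le1$, the first term is at most its square root. Otherwise (1) is trivial. ∎

### Proof of Proposition 1, inequality (2)

Let $\kappa=\sigma_1+\dots+\sigma_S$. We may assume $n\kappa\le1$ and $0<\varepsilon LS^{3/2}\le1/64$. Define $\delta>0$ by $\delta^2=\varepsilon/(L\sqrt S)$, so that $\varepsilon\le\delta\le1/8$.

Let $\psi_1,\psi_2,\dots$ be the top $S$ orthonormal eigenfunctions of $\mathbb E_\pi[h\otimes h]$, omitting any with eigenvalue zero. Write $h=h'+h''$, where $h'$ is the projection of $h$ onto their span. Then
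$$\mathbb E_\pi\|h'\|_2^2=\kappa,\qquad\big\|\mathbb E_\pi[h''\otimes h'']\big\|_{\rm op}\le\kappa/S.$$

We would like to apply (1) to $h''$, but it may have large values. Let
$$F=\Big\{x:\sum_j\psi_j(x)^2\le n\delta^2\Big\}.$$
Markov's inequality gives $\nu(F^c)\le S/(n\delta^2)$.

Call $h$ *good* if $\|h'\|_2^2\le1/n$. This fails with $\pi$-probability at most $n\kappa$. For good $h$, the Cauchy–Schwarz inequality gives $|h'|\le\delta$ on $F$. Define
$$\tilde h=h''\mathbf 1_F-\int_Fh''\,d\nu$$
for good $h$, and $\tilde h=0$ otherwise. Then $\tilde h$ is a perturbation with $\|\tilde h\|_\infty\le4\delta\le1/2$. Restriction to $F$ and centering are contractions of $L^2(\nu)$, so $\|\mathbb E_\pi[\tilde h\otimes\tilde h]\|_{\rm op}\le\kappa/S$. By (1),
$$\mathbb E_\pi\operatorname{adv}(\tilde h)\le CL(\sqrt{n\kappa}+\delta S)+C/n.$$

For good $h$, the difference $h-\tilde h$ is the centered version of $h'\mathbf 1_F+h\mathbf 1_{F^c}$. Since $1+\tilde h\ge1/2$, we have
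$$\mathrm{KL}(\nu_h\|\nu_{\tilde h})\le\chi^2(\nu_h\|\nu_{\tilde h})\le2\|h-\tilde h\|_2^2.$$
Pinsker's inequality for the $n$-fold products now gives
$$\operatorname{adv}(h)-\operatorname{adv}(\tilde h)\le\sqrt n\,\|h-\tilde h\|_2\le\sqrt n\,\|h'\|_2+\varepsilon\sqrt S/\delta .$$
Average over $\pi$, and add $n\kappa\le\sqrt{n\kappa}$ for the perturbations that are not good. Both $L\delta S$ and $\varepsilon\sqrt S/\delta$ equal $\sqrt{\varepsilon LS^{3/2}}$, which proves (2). ∎

### Proof of Theorem 1

We use a standard minimax argument. Feldman [13] uses the same idea to obtain distributions over statistical queries.

**Lemma 3.** *Let $\mathcal H\subset L^2(\nu)$, and let $r\ge1$ be an integer. Suppose that every finitely supported prior on $\mathcal H$ has $\sigma_1+\dots+\sigma_r\ge\tau$. Then some $K\in\mathcal K_r$ satisfies $\langle h,Kh\rangle\ge\tau$ for all $h\in\mathcal H$.*

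*Proof.* By Ky Fan's maximum principle,
$$\sigma_1+\dots+\sigma_r=\max_{K\in\mathcal K_r}\mathbb E_\pi\langle h,Kh\rangle.$$
For finite $\mathcal H$ we may work in its span, and the minimax theorem gives the claim.

In general, $\mathcal K_r$ is a closed, bounded, convex set of Hilbert–Schmidt operators, so it is weakly compact. Each constraint $\langle h,Kh\rangle\ge\tau$ is weakly closed. Any finitely many of them can be met, so all of them can. ∎

Let $\mathcal H$ be the set of weak perturbations that the test detects. For any finitely supported prior on $\mathcal H$, inequality (2) gives
$$\tfrac12\le CL\sqrt{n(\sigma_1+\dots+\sigma_S)}+C\sqrt{c_0}+C/n.$$
Choose $c_0$ and $n_0$ so that the last two terms add up to at most $1/4$. Then $\sigma_1+\dots+\sigma_S\ge c_1/(nL^2)$, and Lemma 3 with $r=S$ completes the proof. ∎

### Proof of Proposition 2

**Level.** Suppose $P=Q$, and condition on the features and on $W$. The $U_i$ are then independent and symmetric. As in [12], condition further on their absolute values. Hoeffding's inequality bounds the rejection probability by $2e^{-4}<0.05$.

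**Power.** We first treat fixed features. Let $(P,Q)\in\mathcal A(h)$, and put $C_1=6400$ and $C_2=800C_1$.

**Lemma 4.** *Let $U_i=u(Y_i)-u(X_i)$ for $m$ independent pairs and a fixed function $u$. If $m\langle u,h\rangle^2\ge C_1b\|u\|_2^2>0$, then $(\sum U_i)^2>8\sum U_i^2$ with probability at least $0.98$.*

*Proof.* We have $\mathbb EU_i=\langle u,h\rangle$ and $\mathbb EU_i^2\le4b\|u\|_2^2$. Put $T^2=400mb\|u\|_2^2$. By the inequalities of Markov and Chebyshev, with probability at least $0.98$,
$$\sum U_i^2\le T^2\qquad\text{and}\qquad\Big|\sum U_i-m\langle u,h\rangle\Big|\le T.$$
The hypothesis says that $m|\langle u,h\rangle|\ge4T$. Hence $(\sum U_i)^2\ge9T^2$ on this event. ∎

**Lemma 5.** *Let fixed features have Gram matrix $G$ in $L^2(\nu)$, and let $\mu_j=\langle f_j,h\rangle$. If $m|\mu|^2\ge C_2b\|G\|_F>0$, then Test 1 rejects with probability at least $0.96$.*

*Proof.* Each $Z_i$ has mean $\mu$ and covariance at most $2bG$. The second half of the test uses the function $u=\sum_jW_jf_j$.

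The variable $\langle u,h\rangle=W^\top\mu$ has mean $m|\mu|^2$ and variance at most $2bm\|G\|_F|\mu|^2$. Also,
$$\mathbb E\|u\|_2^2=\mathbb E\,W^\top GW\le m^2\|G\|_F|\mu|^2+2bm\|G\|_F^2\le2m^2\|G\|_F|\mu|^2.$$
With probability at least $0.98$, therefore, $\langle u,h\rangle\ge m|\mu|^2/2$ and $\|u\|_2^2\le200m^2\|G\|_F|\mu|^2$. On this event
$$\frac{m\langle u,h\rangle^2}{\|u\|_2^2}\ge\frac{m|\mu|^2}{800\|G\|_F}\ge C_1b,$$
and Lemma 4 applies conditionally on $W$. ∎

Now draw the features from (4). The variable $|\mu|^2$ is $\langle h,Kh\rangle/r$ times a $\chi^2_J$ variable. Moreover,
$$\mathbb E\|G\|_F^2=J\,\mathbb E\|f\|_2^4+J(J-1)\frac{\operatorname{tr}K^2}{r^2}\le3J+\frac{J^2}r\le4J.$$
The bound $\mathbb P(\chi^2_J\le tJ)\le(et)^{J/2}$ for $0<t<1$ and Markov's inequality show that, with probability at least $0.98$,
$$|\mu|^2\ge10^{-5}J\langle h,Kh\rangle/r\qquad\text{and}\qquad\|G\|_F\le20\sqrt J. \tag{16}$$
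Under (5), Lemma 5 gives power at least $0.94$.

**Approximate features.** Condition (5) implies $\langle h,Kh\rangle\ge1/m$. Suppose that modified features satisfy
$$\mathbb E\|\tilde f_j-f_j\|_2^2\le10^{-8}/(mr). \tag{17}$$
With probability at least $0.99$, we then have $\sum_j\|\tilde f_j-f_j\|_2^2\le10^{-6}J/(mr)$. Together with (16) and $\|h\|_2\le1$, this gives $|\tilde\mu|\ge|\mu|/2$.

The number $\|G\|_F^{1/2}$ is the Schatten 4-norm of the map $x\mapsto\sum_jx_jf_j$. That norm is dominated by the Hilbert–Schmidt norm, so $\|\tilde G\|_F^{1/2}\le\|G\|_F^{1/2}+1$. After enlarging $C$ in (5), Lemma 5 gives power at least $0.93$.

**Finite precision.** Let $F=\{x:K(x,x)\le4mr\}$, so that $\nu(F^c)\le1/(4m)$. The operator $K'=\mathbf 1_FK\mathbf 1_F$ belongs to $\mathcal K_r$. Since $K\preceq I$,
$$\langle h,K'h\rangle^{1/2}\ge\langle h,Kh\rangle^{1/2}-\|h\mathbf 1_{F^c}\|_2\ge\tfrac12\langle h,Kh\rangle^{1/2}.$$
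We may therefore use the Gaussian features $f_j\mathbf 1_F$, which correspond to $K'$ and have variance at most $4m$ at every point.

For an integer $T$, clip these features to $[-T,T]$ and round them to multiples of $1/T$. The mean squared error is at most $(1+48m^2)/T^2$, so (17) holds for some $T$ polynomial in $mr$. Each running sum of Test 1 is then represented exactly with $O(\log(2mr))$ bits.

**Analytic features.** Let $k$ be a Gaussian kernel on $\mathbb R^d$. It is characteristic, and its RKHS is dense in $L^2(\nu)$ [27]. The elements of this RKHS are bounded and analytic.

Truncate the series (4), and replace each remaining $\varphi_l$ by a close element of the RKHS. Then add the independent term $\delta\sum_{l\ge1}2^{-l}\zeta'_lk(\cdot,t_l)$, where $(t_l)$ is dense in $\mathbb R^d$ and the $\zeta'_l$ are independent standard normal variables. For sufficiently close approximations and small $\delta>0$, (17) holds.

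Let $P\ne Q$ be arbitrary. Their mean embeddings are continuous and distinct, so they differ at some $t_l$. The Gaussian variable $\int\tilde f_j\,d(Q-P)$ thus has positive variance and is almost surely nonzero. Given the features, the law of large numbers shows that $(\sum U_i)^2/\sum U_i^2$ grows linearly in $m$. This proves consistency. ∎

### Proof of Theorem 3

**The alternatives.** Let $D$ be a large integer, and set
$$q=\lceil(a+3)\log_2D\rceil,\qquad N=D^{8q},\qquad n=2N.$$
A point of $E$ is $y=(y_1,\dots,y_q,y_0)$, where $y_1,\dots,y_q\in\{\pm1\}^D$ and $y_0$ is an order-$q$ tensor with $D^q$ entries in $\{\pm1\}$. Let $\nu$ be uniform.

For $v=(v_1,\dots,v_q)\in(\{\pm1\}^D)^q$, define
$$h_v(y)=\delta\sum_{i=1}^qv_i\cdot y_i+\delta_0\,(v_1\otimes\dots\otimes v_q)\cdot y_0,\qquad\delta^2=\frac{1600q}{ND},\qquad\delta_0^2=\frac{2C_1}{2^qN}.$$
Let $\mathcal H$ be the set of all $h_v$. For large $D$ we have $\|h_v\|_\infty\le qD\delta+D^q\delta_0\le D^{-2q}$.

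**A streaming test.** On the first $N$ pairs, compute for each $i=1,\dots,q$ the sum $s_i\in\mathbb Z^D$ of the components $y_i$ of the $Y_t$. On the other $N$ pairs, apply the rejection rule of Lemma 4 to
$$u(y)=(s_1\otimes\dots\otimes s_q)\cdot y_0.$$
The level is at most $0.05$, as in Proposition 2.

The sums $s_i$ take $O(qDL)$ bits, and the last two running sums take $O(qL)$ bits. So we may take $S\asymp qDL$ with $S\ge qD$. Up to constants depending on $a$, we have $L\asymp q^2\asymp\log^2D$. For large $D$, it follows that $S\ge\exp(c_a\sqrt L)$, that $S^a\le D^{a+1}$, and that every $h_v$ is weak.

Under $\nu_{h_v}$, the component $y_i$ has mean $\delta v_i$. Its second moment matrix is the identity, because $h_v$ is odd. Hence $s_i\cdot v_i$ has mean $40\sqrt{qND}$ and variance at most $ND$. Also $\mathbb E|s_i|^2\le ND+1600qN\le2ND$.

By the inequalities of Chebyshev and Markov and a union bound, with probability at least $1-1/80$,
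$$(s_i\cdot v_i)^2\ge400qND\ge2|s_i|^2\qquad\text{for all }i.$$
On this event,
$$\frac{N\langle u,h_v\rangle^2}{\|u\|_2^2}=N\delta_0^2\prod_{i=1}^q\frac{(s_i\cdot v_i)^2}{|s_i|^2}\ge2C_1.$$
Lemma 4 with $b=2$ shows that the power exceeds $0.9$.

**Feature tests.** We use the chi-square contraction method of [1] and the trace bound of [3]. Suppose that a $B$-bit feature test uses $m$ pairs, where
$$m\delta^2\sqrt{\min(B,S)}\le0.1. \tag{18}$$
In particular, $m\le ND$. Fix the seed, and let $v$ be uniform.

Regard $Y$ as one long sign vector. Under the null, define
$$\bar y(z)=\mathbb E[Y\mid\Phi(X,Y)=z],\qquad H=\mathbb E\big[\bar y(\Phi)\bar y(\Phi)^\top\big].$$
Jensen's inequality gives $0\preceq H\preceq I$. Applied to the bound $\mathbb Ee^{\theta\cdot Y}\le e^{|\theta|^2/2}$ at $\theta=\bar y(z)$, it also gives $|\bar y(z)|^2\le2\ln(1/\mathbb P(\Phi=z))$. Averaging over $z$ yields $\operatorname{tr}H\le2B$. Under a perturbation $h(y)=\theta\cdot y$, the likelihood ratio of $\Phi$ is $1+\theta\cdot\bar y(\Phi)$.

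We first remove the tensor term. Let $h_v^\circ$ be $h_v$ without that term. The random tensor $v_1\otimes\dots\otimes v_q$ has identity second moment matrix, and the likelihood ratios are at least $1/2$. The $\chi^2$ divergence between the laws of $\Phi$ under $h_v$ and $h_v^\circ$ is therefore at most $2\delta_0^2\operatorname{tr}H\le4\delta_0^2B$ on average over $v$. By Pinsker's inequality, the average total variation distance between the $m$-fold products is at most
$$\sqrt{2m\delta_0^2B}\le\sqrt{4C_1D^{a+2}2^{-q}}\le\sqrt{4C_1/D}.$$

It remains to compare the null with the mixture of the $m$-fold laws under $h_v^\circ$. Let $H^\circ$ be the $qD\times qD$ corner of $H$ that corresponds to $y_1,\dots,y_q$. Its eigenvalues $\beta_j\in[0,1]$ satisfy
$$\sum_j\beta_j^2\le\min(2B,qD)\le2\min(B,S).$$
Put $t=m\delta^2\le0.1$, and let $v'$ be an independent copy of $v$. The $\chi^2$ divergence of the mixture from the null satisfies
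$$1+\chi^2=\mathbb E\big(1+\delta^2v^\top H^\circ v'\big)^m\le\mathbb Ee^{t\,v^\top H^\circ v'}\le\prod_j(1-t^2\beta_j^2)^{-1/2}\le e^{t^2\sum_j\beta_j^2}\le e^{0.02}.$$
In the second inequality we replaced $v'$, and then $v$, by standard Gaussian vectors, using $\cosh x\le e^{x^2/2}$. The corresponding total variation distance is less than $0.1$.

These bounds hold for every seed. For large $D$, the average advantage over $\mathcal H$ is therefore less than $0.2$, which is incompatible with level $0.05$ and power $0.9$. So (18) fails, and
$$m>\frac{ND}{16000\,q\sqrt{\min(B,S)}}\ge\frac{c_a\,nS}{L^2\sqrt{\min(B,S)}}. \qquad ∎$$

### Proof of Theorem 4

**Upper bound.** We may assume $\omega(n)<\infty$. Let $\omega'>\omega(n)$, and choose $K\in\mathcal K_1$ for which the supremum in (6) is less than $\omega'$.

Let $t\ge1$, and let $h\in\mathcal F$ have $\|h\|\ge t\omega'$. Then $h/t\in\mathcal F$ has norm at least $\omega'$, so $\langle h,Kh\rangle>t^2/n$. For $t=C\sqrt b$, condition (5) holds with $r=J=1$ and $m=\lfloor n/2\rfloor$. The finite-precision version of Test 1 then has the required level and power, and it uses one pass and $O(L)$ bits. Letting $\omega'$ decrease to $\omega(n)$ proves the upper bound.

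**Lower bound.** Suppose that a streaming test achieves separation $\rho$. Put $\varepsilon=c/(LS)$.

For all sufficiently small $c$, inequality (1) shows that every finitely supported prior on detected perturbations of amplitude at most $\varepsilon$ has $\sigma_1\ge c'/(nSL^2)$. Here $c'$ is an absolute constant that does not depend on $c$. By Lemma 3 with $r=1$, some $K\in\mathcal K_1$ satisfies $\langle h,Kh\rangle\ge c'/(nSL^2)$ for all these perturbations.

Now let $h\in\mathcal F$ have $\|h\|\ge\rho/\varepsilon$. Then $\varepsilon h$ belongs to $\mathcal F$, has norm at least $\rho$, and has amplitude at most $\varepsilon$. The test has power at least $0.9$ at $(\nu,\nu_{\varepsilon h})$, so it detects $\varepsilon h$. Therefore
$$\langle h,Kh\rangle\ge\frac{c'}{\varepsilon^2nSL^2}=\frac{c'S}{c^2n}>\frac1n,$$
provided $c^2<c'$. The supremum in (6) for this $K$ is thus at most $\rho/\varepsilon$. Hence $\rho\ge c\,\omega(n)/(LS)$. ∎
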